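\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TTT}{T_{\mathrm{TT}}}
\newcommand{\TET}{T_{\mathrm{ET}}}
\newcommand{\JTT}{J_{\mathrm{TT}}}
\newcommand{\JET}{J_{\mathrm{ET}}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{\LARGE \bf A Short Proof That Periodic Triggering Beats Level
Triggering for Consensus of Many Single-Integrator Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Event-triggered control is commonly expected to perform better than
time-triggered control at the same average communication rate. Meister,
Aurzada, Lifshits, and Allg\"ower found an exception. In their setup, $N$
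single-integrator agents are driven by independent Brownian motions and are
reset to consensus whenever one of them has moved by a common threshold. For
all large $N$, periodic resets at the same average rate give a strictly
smaller long-term quadratic deviation from consensus. The earlier proofs rest
on a Gumbel limit theorem for the inter-event time. We give a proof without
extreme value theory or tail asymptotics. It consists of three short
inequalities for the mean and the variance of the inter-event time, each
valid for every $N\ge2$. The variance is bounded from below by observing how
much an event is delayed when the threshold is raised. The proof also shows
that $N\ge10^5$ agents suffice.
\end{abstract}

\begin{keywords}
Event-triggered control, Consensus, Multi-agent systems, Brownian motion.
\end{keywords}

\section{Introduction}

For one noisy integrator, \cite{Astrom2002} showed that event-triggered
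control (ETC) with a level-triggering rule has a smaller quadratic cost than
time-triggered control (TTC) with the same average rate. Later work examined
how packet loss and medium access affect this advantage
\cite{Rabi2009,Blind2013}. For multi-agent systems (MAS), the survey
\cite{Nowzari2019} noted a lack of such performance comparisons.

Meister, Aurzada, Lifshits, and Allg\"ower \cite{Meister2022} provided one for
single-integrator consensus with ideal all-to-all communication. Their main
result, \cite[Thm.~2]{Meister2022}, states that level triggering is strictly
worse than TTC once the number $N$ of agents is large. They reduce the cost to
that of one agent and decouple this agent from the inter-event time, at the
price of an error of order $N^{-1/2}$. They then show that the variance of the
inter-event time, which is of order $(\ln N)^{-4}$, outweighs the error. This
last step takes the sharp small-time tail of a Brownian exit time, a Gumbel
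limit theorem with a two-term centering sequence, and the convergence of two
moments. The journal version \cite{Meister2024} gives further proof details
and admits other communication graphs.

The simplest earlier proof that we know is due to Meister and Allg\"ower
\cite[Thm.~1]{Meister2023}, who treat the non-cooperative form of the
problem. They replace the convergence of moments by lower semicontinuity of
the variance under weak convergence. The tail asymptotics, the Gumbel limit,
and the decoupling step are still needed there.

We keep the insight of \cite{Meister2022} that the variance of the inter-event
time decides the comparison, but use none of the steps just listed. Let $m$
and $\sigma^2$ be the mean and the variance of the inter-event time for the
threshold $1$. We show that ETC can only be as good as TTC if
\begin{equation*}
  \sigma^2\le\frac{8m^2}{N-1},
\end{equation*}
whereas we always have
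\begin{equation*}
  \sigma^2\ge\frac{m^4}{20}
  \qquad\text{and}\qquad
  m\ge\frac{1}{2\ln(2N)}.
\end{equation*}
These bounds come from the Cauchy--Schwarz, Chebyshev, and Jensen
inequalities, respectively. They are incompatible for $N\ge10^5$, which proves
\cite[Thm.~2]{Meister2022} in full and with an explicit number of agents.
Besides the renewal-reward theorem, we only use basic facts on Brownian motion
\cite{Revuz1999}: scaling, reflection, the strong Markov property, optional
stopping, and It\^o's formula and isometry.

Section~\ref{sec:setup} recalls the problem, Section~\ref{sec:main} contains
the proof, and Section~\ref{sec:conclusion} concludes. Two routine reductions
are verified in the appendix.

\section{Setup and Problem Formulation}\label{sec:setup}

The model is that of \cite{Meister2022}. There are $N\ge2$ agents with
\begin{equation}\label{eq:agent}
  \diff x_i=u_i\diff t+\diff v_i,\qquad x_i(0)=0,
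\end{equation}
where $v_1,\dots,v_N$ are independent standard Brownian motions. At each of
the event times $t_1<t_2<\cdots$, one agent broadcasts its state, and
impulsive inputs move all other agents to that state without delay. The inputs
vanish between events. We set $t_0=0$ and let $x_i(t_k)$ denote the state
after the reset. Performance is measured by
\begin{equation}\label{eq:cost}
  J\coloneqq\limsup_{M\to\infty}\frac1M\int_0^M
  \E\big[x(t)^\top Lx(t)\big]\diff t,
\end{equation}
where $L=NI-\mathbf{1}\mathbf{1}^\top$ is the Laplacian of the complete graph,
so that $x^\top Lx=\frac12\sum_{i,j=1}^N(x_i-x_j)^2$. Note that $L^2=NL$. We
abbreviate
\begin{equation*}
  K\coloneqq\operatorname{tr}L=N(N-1),\qquad
  V(t)\coloneqq v(t)^\top Lv(t).
\end{equation*}

Under TTC, $t_k=k\TTT$ for a constant $\TTT>0$. Under ETC with threshold
$\Delta>0$, the time $t_{k+1}$ is the first $t>t_k$ at which
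$|x_i(t)-x_i(t_k)|$ reaches $\Delta$ for some $i$. The first event then occurs
at
\begin{equation}\label{eq:TET}
  \TET(\Delta)\coloneqq\inf\Big\{t>0:\max_{i}|v_i(t)|=\Delta\Big\}.
\end{equation}
We write $\JTT(\TTT)$ and $\JET(\Delta)$ for the two costs and compare them at
equal average rates, that is, for $\TTT=\E[\TET(\Delta)]$.

\section{Main Results}\label{sec:main}

We first reduce the cost to one sampling interval, then evaluate it for TTC,
and finally compare ETC to this value.

\subsection{Preliminaries}

Optional stopping gives
$\E[\TET(\Delta)\wedge t]=\E[v_1(\TET(\Delta)\wedge t)^2]\le\Delta^2$ for all
$t$. As $\TET(\Delta)>0$ by continuity,
\begin{equation}\label{eq:finite}
  0<\E[\TET(\Delta)]\le\Delta^2 .
\end{equation}
The next two facts are standard, cf.\ \cite{Rabi2009,Meister2022}, and are
proved in the appendix.

\begin{fact}\label{fact:renewal}
For either scheme, let $T=t_1$ be the first event time. Then
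$Q\coloneqq\E[\int_0^TV(t)\diff t]$ is finite and $J=Q/\E[T]$.
\end{fact}

\begin{fact}\label{fact:scaling}
The time $\TET(\Delta)$ has the law of $\Delta^2\TET(1)$, and
$\JET(\Delta)=\Delta^2\JET(1)$.
\end{fact}

\subsection{Time-Triggered Control}

The benchmark is known from \cite[Thm.~1]{Meister2022}.

\begin{thm}\label{thm:TT}
In the setup of Section~\ref{sec:setup}, $\JTT(\TTT)=K\TTT/2$.
\end{thm}
\begin{proof}
Since $\E[V(t)]=Kt$, we have $Q=K\TTT^2/2$. Now apply
Fact~\ref{fact:renewal}.
\end{proof}

\subsection{Event-Triggered Control}

By Fact~\ref{fact:scaling} and Theorem~\ref{thm:TT}, both $\JET(\Delta)$ and
$\JTT(\E[\TET(\Delta)])$ are proportional to $\Delta^2$. It is therefore
enough to compare them for $\Delta=1$. From now on,
\begin{equation*}
  T\coloneqq\TET(1),\qquad m\coloneqq\E[T],\qquad \sigma^2\coloneqq\Var[T],
\end{equation*}
where $\Var$ denotes the variance. By \eqref{eq:finite}, $0<m\le1$.

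The first lemma says that ETC has to be almost periodic in order to compete
with TTC.

\begin{lem}\label{lem:upper}
The variance $\sigma^2$ is finite. If $\JET(1)\le\JTT(m)$, then
$\sigma^2\le 8m^2/(N-1)$.
\end{lem}
\begin{proof}
By It\^o's formula,
\begin{equation*}
  V(t)=Kt+W(t),\qquad W(t)\coloneqq2\int_0^t(Lv(s))^\top\diff v(s).
\end{equation*}
As $L^2=NL$, the quadratic variation of $W$ is $4N\int_0^tV(s)\diff s$. Hence
$W(\cdot\wedge T)$ is an $L^2$-bounded martingale with
\begin{equation*}
  \E[W(T)]=0,\qquad \E[W(T)^2]=4NQ .
\end{equation*}
Since $V(T)$ is bounded, $T=(V(T)-W(T))/K$ is square integrable. The
martingale property gives $\E[W(t)1_{t<T}]=\E[W(T)1_{t<T}]$, so by Fubini's
theorem,
\begin{align*}
  Q&=\int_0^\infty\E\big[(Kt+W(T))1_{t<T}\big]\diff t\\
   &=\tfrac K2\,\E[T^2]+\E[TW(T)].
\end{align*}
The last term equals $\E[(T-m)W(T)]$. Thus, by the Cauchy--Schwarz inequality,
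\begin{equation}\label{eq:key}
  \big|Q-\tfrac K2(m^2+\sigma^2)\big|\le2\sigma\sqrt{NQ}.
\end{equation}
The condition $\JET(1)\le\JTT(m)$ means $Q\le Km^2/2$. In that case,
\eqref{eq:key} yields $K\sigma^2/2\le\sigma m\sqrt{2NK}$, and hence
$\sigma^2\le8Nm^2/K=8m^2/(N-1)$.
\end{proof}

The second lemma limits how close to periodic the events can be. The idea is
to raise the threshold from $1$ to $1+m$. This delays the event by more than
$2m^2$ on average, yet with probability above $5/16$ the delay is at most
$m^2$.

\begin{lem}\label{lem:lower}
We have $\sigma^2\ge m^4/20$.
\end{lem}
\begin{proof}
Let $a\coloneqq1+m\in[1,2]$ and $D\coloneqq\TET(a)-T$. By
Fact~\ref{fact:scaling} and the triangle inequality for standard deviations,
\begin{align*}
  \E[D]&=(a^2-1)m=m^2+am^2,\\
  \sqrt{\Var[D]}&\le(a^2+1)\sigma\le\tfrac52a\sigma .
\end{align*}
Let $j$ be the smallest index with $|v_j(T)|=1$. By the strong Markov
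property,
\begin{equation*}
  B(s)\coloneqq v_j(T)\big(v_j(T+s)-v_j(T)\big),\qquad s\ge0,
\end{equation*}
is a standard Brownian motion. If $B(s)=m$, then $|v_j(T+s)|=a$ and thus
$D\le s$. By the reflection principle, $B$ reaches $m$ by time $m^2$ with
probability $\Prob(|B(1)|\ge1)=0.317\ldots>5/16$. Chebyshev's inequality now
gives
\begin{equation*}
  \frac5{16}\le\Prob(D\le m^2)\le\frac{\Var[D]}{(am^2)^2}
  \le\frac{25\sigma^2}{4m^4},
\end{equation*}
which is the claim.
\end{proof}

The third lemma is the usual exponential bound for Gaussian maxima, applied at
a stopping time.

\begin{lem}\label{lem:mean}
We have $m\ge1/(2\ln(2N))$.
\end{lem}
\begin{proof}
For $\lambda>0$, the process
$\sum_{i=1}^N2\cosh(\lambda v_i(t))\,e^{-\lambda^2t/2}$ is a nonnegative
martingale starting at $2N$. Its value at $T$ is at least
$e^{\lambda-\lambda^2T/2}$. Optional stopping and Jensen's inequality give
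\begin{equation*}
  2N\ge\E\big[e^{\lambda-\lambda^2T/2}\big]\ge e^{\lambda-\lambda^2m/2}.
\end{equation*}
Take $\lambda=1/m$.
\end{proof}

Together, the lemmas prove \cite[Thm.~2]{Meister2022} with $N_0=10^5$.

\begin{thm}\label{thm:main}
In the setup of Section~\ref{sec:setup}, let $N\ge10^5$. Then, for every
$\Delta>0$,
\begin{equation*}
  \JET(\Delta)>\JTT\big(\E[\TET(\Delta)]\big).
\end{equation*}
\end{thm}
\begin{proof}
We may take $\Delta=1$. If $\JET(1)\le\JTT(m)$, then Lemmas~\ref{lem:upper},
\ref{lem:lower}, and \ref{lem:mean} give, in this order,
\begin{equation*}
  N-1\le\frac{8m^2}{\sigma^2}\le\frac{160}{m^2}\le640\,\big(\ln(2N)\big)^2 .
\end{equation*}
This is false for $N=10^5$, where the right-hand side is below $96\,000$. It
remains false for larger $N$, because $(N-1)/(\ln(2N))^2$ is increasing for
$N\ge4$.
\end{proof}

\begin{rem}
Stochastic calculus has been applied to this cost before:
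\cite[Prop.~3]{Meister2023}, following \cite{Meister2024}, expresses it
through $\E[\|v(T)\|^4]$ for use in simulations. Lemma~\ref{lem:lower} is
similar in spirit to \cite[Thm.~1.8]{Ding2015}, which bounds the standard
deviation of a Gaussian maximum from below in terms of its mean. Neither
result is used here.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} carries over to the costs of \cite{Meister2024} and
\cite{Meister2023}. First, let $L$ in \eqref{eq:cost} be the Laplacian of any
undirected graph with at least one edge, with all agents still reset to
consensus at every event. Under either scheme, $\E[\int_0^{t_1}(v_i-v_j)^2\diff
t]$ is the same for all $i\ne j$. Both costs are therefore proportional to the
number of edges, and their ratio is unchanged. Second, for the cost $x^\top x$
with resets to the origin, repeat the proof with $L=I$ and $K=N$. Then
$\E[W(T)^2]=4Q$, and the bound in Lemma~\ref{lem:upper} improves to $8m^2/N$.
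\end{rem}

The asymptotic order of the costs, \cite[Cor.~1]{Meister2022}, does not
require the Gumbel limit either. Only for this additional result do we need a
rough Gaussian tail estimate. We write $\sim$ if the ratio of two sequences
tends to $1$.

\begin{cor}
In the setup of Section~\ref{sec:setup} with $\Delta=1$, as $N\to\infty$,
\begin{equation*}
  \JET(1)\sim\JTT(m)\sim\frac{N(N-1)}{4\ln N}.
\end{equation*}
\end{cor}
\begin{proof}
Fix $\varepsilon>0$ and put $t=(1+\varepsilon)/(2\ln N)$. Let $T_1\ge T$ be
the exit time of $v_1$ from $(-1,1)$, for which $\E[T_1^2]=5/3$. If $T>t$,
then $|v_i(t)|<1$ for all $i\ge2$. By independence,
\begin{equation*}
  \E[T^2]\le t^2+\tfrac53(1-p)^{N-1},\qquad p\coloneqq\Prob(|v_1(t)|\ge1).
\end{equation*}
Since $p=e^{-(1+o(1))/(2t)}=N^{-1/(1+\varepsilon)+o(1)}$, the second summand
is $o(t^2)$. As $\varepsilon$ is arbitrary,
$m^2+\sigma^2\le(1+o(1))/(2\ln N)^2$. With Lemma~\ref{lem:mean}, we obtain
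$m\sim1/(2\ln N)$ and $\sigma/m\to0$. Theorem~\ref{thm:TT} now gives the order
of $\JTT(m)$. For $\rho\coloneqq\JET(1)/\JTT(m)=2Q/(Km^2)$, inequality
\eqref{eq:key} yields
\begin{equation*}
  |\rho-1|\le\frac{\sigma^2}{m^2}+\frac\sigma m\sqrt{\frac{8\rho}{N-1}}
  =o(1)\,(1+\sqrt\rho).
\end{equation*}
Dividing by $1+\sqrt\rho$ shows $\sqrt\rho\to1$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We gave a short proof that TTC outperforms level-triggered ETC in the
single-integrator consensus problem of \cite{Meister2022} when there are many
agents. To compete with TTC, the inter-event time would need a relative
standard deviation of order at most $N^{-1/2}$. Level triggering produces one
of order at least $1/\ln N$.

The argument does not recover the Gumbel limit or the exact constant in the
variance asymptotics of \cite{Meister2022}, which the comparison does not
need. We also chose the constants for brevity. The value $10^5$ lies far above
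the two-digit crossover suggested by the simulations in
\cite{Meister2022,Meister2023}, and we have not determined the exact critical
number of agents.

\section*{APPENDIX}

\subsection{Proof of Fact~\ref{fact:renewal}}

Under TTC, $Q$ is finite because $\E[V(t)]=Kt$. Under ETC, it is finite by
\eqref{eq:finite}, because $V\le N^2\Delta^2$ on $[0,T]$.

Let $Y_k\coloneqq\int_{t_{k-1}}^{t_k}x^\top Lx\diff t\ge0$. On
$[t_{k-1},t_k)$, the vector $x(t)$ differs from $v(t)-v(t_{k-1})$ by a
multiple of $\mathbf 1$, and $L\mathbf 1=0$. By the strong Markov property,
the pairs $(t_k-t_{k-1},Y_k)$ are thus i.i.d.\ with means $\E[T]$ and $Q$. Let
$n(M)$ be the number of events in $(0,M]$. The renewal-reward theorem
\cite[Thm.~3.6.1]{Ross1996} states that, for i.i.d.\ pairs of positive
durations and rewards with finite means, the expected total reward of the
intervals completed by time $M$, divided by $M$, tends to the mean reward over
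the mean duration. Applied to the rewards $Y_k$ and $1$, it gives
\begin{equation*}
  \frac1M\E\Bigg[\sum_{k=1}^{n(M)}Y_k\Bigg]\to\frac{Q}{\E[T]},\qquad
  \frac{\E[n(M)]}{M}\to\frac1{\E[T]} .
\end{equation*}
Moreover,
\begin{equation*}
  \sum_{k=1}^{n(M)}Y_k\le\int_0^Mx^\top Lx\diff t\le\sum_{k=1}^{n(M)+1}Y_k .
\end{equation*}
As $n(M)+1$ is a stopping time for the sequence of pairs, the right-hand sum
has mean $(\E[n(M)]+1)Q$ by Wald's identity. Take expectations, divide by $M$,
and let $M\to\infty$.

\subsection{Proof of Fact~\ref{fact:scaling}}

The process $\tilde v(t)\coloneqq\Delta v(t/\Delta^2)$ has the same law as
$v$. For $\tilde v$, the time \eqref{eq:TET} equals $\Delta^2\TET(1)$, and the
integral of $\tilde v^\top L\tilde v$ up to that time equals
$\Delta^4\int_0^{\TET(1)}V(s)\diff s$. This proves the first claim and, with
Fact~\ref{fact:renewal}, the second.

\end{document}
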